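\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks
\begin{document}

\title{More copies can make the Rains bound arbitrarily worse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rains relative entropy of $n$ copies of a bipartite state, divided by $n$, bounds the distillable entanglement from above and converges to the regularized Rains bound. We ask which courses this convergence can take. The excess $R(\rho^{\otimes n})-nR^{\infty}(\rho)$ is non-negative and subadditive in $n$. We prove that every finite sequence that is positive and strictly subadditive is exactly the initial part of the excess of a full-rank state, of some finite dimension. These conditions are also necessary for full-rank states that are non-additive on two copies. It follows that $n$ copies give at least as good a bound as $m$ copies, for all states, if and only if $m$ divides $n$. Otherwise, in large enough dimension, $m$ copies can be almost optimal while $n$ copies overshoot by any number of e-bits per copy. An approximate version holds for the sandwiched Rains relative entropies of every finite order larger than one. The main tool is a universality property of the partial transpose: on any fixed number of copies, the Rains relative entropy reproduces the analogous quantity for an arbitrary polyhedral norm, up to a constant per copy and an arbitrarily small error.
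\end{abstract}

\section{Introduction}

The distillable entanglement of a bipartite state is the rate at which two distant parties can turn copies of it into Bell pairs \cite{BDSW96}. No general way of evaluating it is known, and so one works with bounds. A standard upper bound is the Rains relative entropy $R$ \cite{R01}, which is given by a convex program \cite{ADVW02}. Eisert and Wilde \cite{EW22} have shown that $R$ is a selective entanglement monotone, and that each of the numbers $R(\rho^{\otimes n})/n$ also bounds the probabilistic approximate distillable entanglement of $\rho$.

In the closing remark of ref.~\cite{EW22} (Remark~12), they infer from the subadditivity of $R$ that these numbers decrease with $n$. Subadditivity by itself only compares a block length with its multiples. Their theorems involve the infimum over $n$ and do not depend on the remark. Still, the remark raises a question that matters to anyone who pays for a larger convex program: do three copies always give at least as good a bound as two? More generally, which sequences $R(\rho^{\otimes n})$ occur?

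Little is known about this. Wang and Duan \cite{WD17} refuted additivity with two-qubit states for which two copies gain about $0.01$ e-bits. Fang, Fawzi, and Fawzi \cite{FFF25} proved that $R(\rho^{\otimes n})$ exceeds $n$ times the regularized value $R^\infty(\rho)$ by at most $2(d^2+d)\log_2(n+d)$, where $d$ is the total dimension. Beigi, Rubboli, and Tomamichel \cite{BRT25} proved that $R^\infty$ is additive and gave a single-copy criterion for $R=R^\infty$. For a different problem, that of arbitrarily varying sources, they also gave examples in which non-additivity sets in arbitrarily late. Lami \cite{L26} recently showed that $R^\infty$ can exceed the PPT distillable entanglement. We are not aware of an earlier example of non-monotonicity of the Rains bound, or of unbounded non-additivity. The usual source of counterexamples for the relative entropy of entanglement, a non-multiplicative maximal overlap with the free set \cite{VW01}, is not available here, because that overlap is multiplicative for the Rains set \cite{FFF25,BRT25}.

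In this work, we answer the question for every finite range of block lengths, with no restriction on the dimension. Write $\Delta_n(\rho)=R(\rho^{\otimes n})-nR^\infty(\rho)$. We prove that every positive and strictly subadditive sequence $(a_1,\ldots,a_N)$ equals $(\Delta_1(\rho),\ldots,\Delta_N(\rho))$ for some full-rank state $\rho$ (Theorem~\ref{thm:main}). Hence every dimension-independent inequality among finitely many $\Delta_n$, linear or not, that defines a closed set follows from non-negativity and subadditivity. In particular, the sequence $R(\rho^{\otimes n})/n$ need not be monotone, and it can rise by any amount.

The proof has two parts. We first show that the partial transpose can imitate any polyhedral norm (Theorem~\ref{thm:univ}). This combines the twisting used for private states \cite{HHHO05} with a mirror-symmetric form of instantaneous non-local measurement \cite{V03,BK11}. We then design a polyhedral norm for which independent copies of a quantum clock behave as if they shared a random variable. The flags property proven in ref.~\cite{EW22} turns the resulting family of states into a single state.

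\section{Preliminaries}

This section fixes notation and collects three lemmas, which are proven in the appendices.

\subsection{States and relative entropies}

All Hilbert spaces are finite-dimensional, and $\log$ has base two. We write $\mathcal{L}(\cH)$ for the operators on $\cH$, $\langle X,Y\rangle=\Tr[X^\dagger Y]$ for the Hilbert--Schmidt product, $\|\cdot\|_p$ for the Schatten norms, and $\Gamma$ for the partial transpose on Bob's systems. For a state $\omega$ and $\sigma\geq0$, the relative entropy is $D(\omega\Vert\sigma)=\Tr[\omega(\log\omega-\log\sigma)]$ if the support of $\sigma$ contains that of $\omega$, and $+\infty$ otherwise. It is non-increasing in $\sigma$, it obeys the data-processing inequality \cite{KLW}, and
\begin{equation}
\begin{aligned}
D(\omega\Vert c\sigma)&=D(\omega\Vert\sigma)-\log c\qquad(c>0),\\
D(\omega\oplus0\Vert\sigma\oplus\sigma')&=D(\omega\Vert\sigma).
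\end{aligned}
\label{eq:D}
\end{equation}

\subsection{The Rains relative entropy and its excess}

The Rains relative entropy has the equivalent forms \cite{R01,ADVW02}, \cite[Lemma~3]{EW22}
\begin{align*}
R(\rho)&=\inf_{\sigma\geq0,\ \sigma\neq0}\left(D(\rho\Vert\sigma)+\log\|\sigma^\Gamma\|_1\right)\\
&=\min_{\sigma\in\operatorname{PPT}'}D(\rho\Vert\sigma),
\end{align*}
where $\operatorname{PPT}'=\{\sigma\geq0:\|\sigma^\Gamma\|_1\leq1\}$. It is non-negative, convex, subadditive, and non-increasing under local channels. We use the \emph{flags property} \cite[Corollary~8]{EW22}: if Alice holds the first register, then
\begin{equation}
R\Big(\sum_ip(i)\kb{i}{i}\otimes\rho_i\Big)=\sum_ip(i)R(\rho_i).
\label{eq:flags}
\end{equation}
By subadditivity, $R(\rho^{\otimes n})/n$ converges to its infimum $R^\infty(\rho)$. We call
\begin{equation*}
\Delta_n(\rho)\coloneqq R(\rho^{\otimes n})-nR^\infty(\rho)
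\end{equation*}
the \emph{excess} of $\rho$. It satisfies
\begin{equation}
\Delta_n\geq0,\qquad\Delta_{m+n}\leq\Delta_m+\Delta_n.
\label{eq:cone}
\end{equation}

\begin{lemma}[Continuity]\label{lem:cont}
On the states of a fixed bipartite system, each $\Delta_n$ is continuous.
\end{lemma}

\begin{lemma}[Strictness]\label{lem:strict}
If $\rho$ has full rank and $\Delta_2(\rho)\neq2\Delta_1(\rho)$, then both inequalities in \eqref{eq:cone} are strict for all $m,n\geq1$.
\end{lemma}

Both are proven in Appendix~\ref{app:basic}. Lemma~\ref{lem:strict} is similar in spirit to the finite-attainment dichotomy of Xu and Fang for channel relative entropies \cite{XF26}.

\subsection{Rains relative entropies of other norms}

Let $\nu$ denote a choice of norm on the Hermitian operators on $\cH^{\otimes n}$, for every $n$. For a state $\omega$ on $\cH^{\otimes n}$, define
\begin{equation*}
R_\nu(\omega)\coloneqq\inf_{\sigma\geq0,\ \sigma\neq0}\left(D(\omega\Vert\sigma)+\log\nu(\sigma)\right).
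\end{equation*}
The choice $\nu(\sigma)=\|\sigma^\Gamma\|_1$ gives $R$. We need two other kinds of norm.

A finite set $\cG=\{G_y\}_y$ of Hermitian operators that spans the Hermitian operators on $\cH$ defines the \emph{polyhedral norm}
\begin{equation*}
\|X\|_\cG\coloneqq\min\Big\{\sum_{\mathbf y}|z_{\mathbf y}|:X=\sum_{\mathbf y}z_{\mathbf y}G_{y_1}\otimes\cdots\otimes G_{y_n}\Big\},
\end{equation*}
with real coefficients $z_{\mathbf y}$. We write $R_\cG$ for the corresponding quantity.

An orthonormal basis $\{L_\mu\}_\mu$ of $\mathcal{L}(\cH)$ and weights $\kappa_\mu>0$ define the \emph{weighted $\ell_1$ norm}
\begin{equation*}
\nu(X)\coloneqq\sum_{\mu_1,\ldots,\mu_n}\kappa_{\mu_1}\cdots\kappa_{\mu_n}\left|\langle L_{\mu_1}\otimes\cdots\otimes L_{\mu_n},X\rangle\right|.
\end{equation*}
It is defined on all operators and is multiplicative on tensor products.

\begin{definition}[Simulation]
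A norm $\nu'$ on $\cH'$ \emph{$(N,\varepsilon)$-simulates} a norm $\nu$ on $\cH$ if there are a channel $\cE:\mathcal{L}(\cH)\to\mathcal{L}(\cH')$ and $c\in\mathbb{R}$ such that, for all states $\omega$ on $\cH^{\otimes n}$,
\begin{align}
R_{\nu'}(\cE^{\otimes n}(\omega))&\geq R_\nu(\omega)+(c-\varepsilon)n&&\text{for all }n,\label{eq:sim-low}\\
R_{\nu'}(\cE^{\otimes n}(\omega))&\leq R_\nu(\omega)+(c+\varepsilon)n&&\text{for }n\leq N.\label{eq:sim-up}
\end{align}
\end{definition}

Simulations can be composed, in which case the constants $c$ and the errors $\varepsilon$ add up. The next lemma is proven in Appendix~\ref{app:transfer}.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\cE$ be a channel, and let $\cD$ be a completely positive, trace non-increasing map with $\cD\circ\cE=\operatorname{id}$.
\begin{enumerate}
\item[(a)] If $\nu(\cD^{\otimes n}(\sigma'))\leq\beta_-^n\nu'(\sigma')$ for all $\sigma'\geq0$, then $R_{\nu'}(\cE^{\otimes n}(\omega))\geq R_\nu(\omega)-n\log\beta_-$.
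\item[(b)] If $\nu'(\cE^{\otimes n}(\sigma))\leq\beta_+^n\nu(\sigma)$ for all $\sigma\geq0$, then $R_{\nu'}(\cE^{\otimes n}(\omega))\leq R_\nu(\omega)+n\log\beta_+$.
\end{enumerate}
If both hypotheses hold for all $n$, we obtain a simulation with error $\frac12\log(\beta_+\beta_-)$ for every $N$. For two weighted $\ell_1$ norms, it suffices to check the inequalities in the hypotheses for $n=1$ on the basis elements.
\end{lemma}

\section{Universality of the partial transpose}

Our first result says that the Rains relative entropy of suitably encoded states can reproduce any of the quantities $R_\cG$. Its proof needs a way to turn coefficients in an arbitrary operator basis into matrix entries. This is provided by the following lemma, proven in Appendix~\ref{app:mirror} by means of port-based teleportation.

\begin{lemma}[Mirror measurement]\label{lem:mirror}
Let $\{L_\mu\}_\mu$ be an orthonormal basis of $\mathcal{L}(\cH)$ consisting of Hermitian operators, and let $\eta>0$. There are a space $\cH_E$ of dimension $d_E$ and finitely many vectors $|w_s\rangle\in\cH\otimes\cH_E$ with $\sum_s\kb{w_s}{w_s}=I$ such that the operators $F_{ss'}\coloneqq\Tr_E\kb{w_s}{w_{s'}}$ satisfy
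\begin{equation*}
\sum_{(s,s')\text{ bad}}\|F_{ss'}\|_2^2\leq\eta\,d_E.
\end{equation*}
Here $(s,s')$ is called bad if $F_{ss'}$ is not a scalar multiple of any $L_\mu$.
\end{lemma}

\begin{theorem}[Universality]\label{thm:univ}
For every polyhedral norm $\|\cdot\|_\cG$, every $N\in\mathbb{N}$, and every $\varepsilon>0$, there is a bipartite system on which the norm $\|(\cdot)^\Gamma\|_1$ $(N,\varepsilon)$-simulates $\|\cdot\|_\cG$.
\end{theorem}

\begin{proof}
We compose four simulations, each of whose errors tends to zero with $\varepsilon$. In each step, $\nu'$ denotes the new norm.

\emph{Step 1: From a polyhedral norm to a weighted $\ell_1$ norm in a Hermitian basis.}
Let $\cG=\{G_1,\ldots,G_g\}$ and $\cH'=\cH\oplus\mathbb{C}^{2g}$, and let $P$ project onto the second summand. Take orthonormal traceless Hermitian operators $Z_1,\ldots,Z_g$ on $\mathbb{C}^{2g}$, and put
\begin{equation*}
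G'_y\coloneqq\eta G_y\oplus Z_y.
\end{equation*}
The Gram matrix $M$ of these operators is real and tends to the identity as $\eta\to0$. Fix $\eta>0$ so small that $\|G'_y\|_\infty\leq1$ and that the absolute row sums of $M^{1/2}$ and $M^{-1/2}$ are at most $1+\varepsilon$. The operators
\begin{equation*}
L_0\coloneqq P/\sqrt{2g},\qquad L_y\coloneqq\sum_{y'}(M^{-1/2})_{yy'}G'_{y'}\quad(1\leq y\leq g)
\end{equation*}
are orthonormal. Extend them to an orthonormal Hermitian basis $\{L_\mu\}_{\mu\geq0}$ of $\mathcal{L}(\cH')$.

Let $\cE$ be the inclusion of $\cH$ in $\cH'$ and $\cD$ the compression to $\cH$. Define $\nu'$ by $\kappa_\mu=1$ for $1\leq\mu\leq g$, by $\kappa_\mu=1+\|\cD(L_\mu)\|_\cG/\eta$ for $\mu>g$, and by a small $\kappa_0>0$ to be fixed below. Since $\cD(L_0)=0$, we have $\|\cD(L_\mu)\|_\cG\leq(1+\varepsilon)\eta\kappa_\mu$ for all $\mu$. Expanding $\sigma'$ in the product basis gives the hypothesis of Lemma~\ref{lem:transfer}(a) for all $n$, with $\beta_-=(1+\varepsilon)\eta$.

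For the upper bound, let $n\leq N$. By \eqref{eq:D}, it suffices to consider $\sigma\geq0$ with $\|\sigma\|_\cG=1$. In an optimal expansion of $\sigma$, replace every $G_y$ by $G'_y$, and call the result $X$. Then $\nu'(X)\leq(1+\varepsilon)^n$ and $X=\eta^n\sigma\oplus X'$, where $X'$ acts on the orthogonal complement of $\cH^{\otimes n}$ and $\|X'\|_\infty\leq1$. The projection onto this complement is
\begin{equation*}
Q=\sum_{j=1}^n(I-P)^{\otimes(j-1)}\otimes P\otimes I^{\otimes(n-j)}.
\end{equation*}
As $\kappa_0\to0$, we have $\nu'(P)\to0$, while $\nu'(I)$ stays bounded. We can therefore fix $\kappa_0$ so that $\nu'(Q)\leq\varepsilon$ for all $n\leq N$. Now $X+Q\geq0$ and $\nu'(X+Q)\leq(1+\varepsilon)^{2n}$, and \eqref{eq:D} gives
\begin{equation*}
D(\cE^{\otimes n}(\omega)\Vert X+Q)=D(\omega\Vert\sigma)-n\log\eta.
\end{equation*}
This is a simulation with $c=-\log\eta$ and error $2\log(1+\varepsilon)$.

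\emph{Step 2: From a Hermitian basis to matrix entries.}
Let $\nu$ be a weighted $\ell_1$ norm with Hermitian basis $\{L_\mu\}_\mu$ and weights $\kappa_\mu$. Put $\bar\kappa=(\sum_\mu\kappa_\mu^2)^{1/2}$, and apply Lemma~\ref{lem:mirror} with $\eta=\varepsilon\min_\mu\kappa_\mu/\bar\kappa$. With the isometry $W=\sum_s\kb{s}{w_s}$, set
\begin{equation*}
\cE(X)=W(X\otimes I/d_E)W^\dagger,\quad\cD(X')=\Tr_E[W^\dagger X'W].
\end{equation*}
Then $\cD(\kb{s}{s'})=F_{ss'}$ and $\langle s|\cE(X)|s'\rangle=\langle F_{ss'},X\rangle/d_E$.

Give the matrix unit $\kb{s}{s'}$ the weight $\nu(F_{ss'})$, or the weight $1$ if $F_{ss'}=0$. These weights are symmetric in $s$ and $s'$, because $F_{s's}=F_{ss'}^\dagger$. By construction, we can take $\beta_-=1$.

If $(s,s')$ is not bad, then $\nu(F_{ss'})|\langle F_{ss'},L_\mu\rangle|=\kappa_\mu|\langle F_{ss'},L_\mu\rangle|^2$. If it is bad, the left-hand side is at most $\bar\kappa\|F_{ss'}\|_2^2$, by the Cauchy--Schwarz inequality. Moreover,
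\begin{equation*}
\sum_{s,s'}|\langle F_{ss'},L_\mu\rangle|^2=\|W(L_\mu\otimes I)W^\dagger\|_2^2=d_E.
\end{equation*}
Hence $\nu'(\cE(L_\mu))\leq\kappa_\mu+\eta\bar\kappa$, and we can take $\beta_+=1+\varepsilon$.

\emph{Step 3: Normalizing the weights.}
Let $\nu$ have symmetric weights $\kappa_{ss'}$ on the matrix units. For small enough $\gamma>0$, there are positive integers $k_{ss'}=k_{s's}$ with
\begin{equation*}
\gamma\kappa_{ss'}\leq k_{ss'}^{-1/2}\leq(1+\varepsilon)\gamma\kappa_{ss'}
\end{equation*}
for all $s,s'$, including $s=s'$. Define the isometry $W|s\rangle=m^{-1/2}\sum_{v=1}^m|s,v\rangle$, and let $\cE=W(\cdot)W^\dagger$ and $\cD=W^\dagger(\cdot)W$. Give $\kb{s,v}{s',v'}$ the weight $k_{ss'}^{-1/2}$ if $(s,v)\neq(s',v')$, and the weight $1$ otherwise. In both cases, the weight is at least $\gamma\kappa_{ss'}$.

Since $\cD(\kb{s,v}{s',v'})=\kb{s}{s'}/m$, we can take $\beta_-=1/(\gamma m)$. Since $\nu'(\cE(\kb{s}{s'}))\leq mk_{ss'}^{-1/2}+1$, we can take $\beta_+=(1+2\varepsilon)\gamma m$ once $m$ is large.

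\emph{Step 4: From matrix entries to the partial transpose.}
After relabeling, $\nu$ gives $\kb{i}{j}$ the weight $k_{ij}^{-1/2}$, where $k_{ij}=k_{ji}$ are positive integers and $k_{ii}=1$. On $\mathbb{C}^k\otimes\mathbb{C}^k$, with addition modulo $k$, consider the unitaries
\begin{equation*}
C_1|x,y\rangle=|x,x+y\rangle,\qquad C_2|x,y\rangle=|x+y,y\rangle.
\end{equation*}
Their partial transposes, and those of their inverses, are unitary. In contrast,
\begin{equation*}
(C_1C_2^\dagger)^\Gamma=\sum_x\Big(\sum_y|x-y,y\rangle\Big)\langle x,x|
\end{equation*}
has exactly $k$ non-zero singular values, all equal to $\sqrt k$.

Let $A'B'$ consist of one such pair of systems, with $k=k_{ij}$, for every $i<j$, and let $d'$ be its total dimension. Let $U_i$ act as $C_1$ on the pairs in which $i$ is the smaller index, as $C_2$ on those in which $i$ is the larger index, and trivially on all others. For $i\neq j$, the only pair on which both $U_i$ and $U_j$ act is $\{i,j\}$. Therefore, for all $i$ and $j$,
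\begin{equation}
\|(U_iU_j^\dagger)^\Gamma\|_\infty=k_{ij}^{1/2},\qquad\|(U_iU_j^\dagger)^\Gamma\|_1=d'k_{ij}^{-1/2}.
\label{eq:twist}
\end{equation}
Define the isometry $V=\sum_i\kb{i,i}{i}\otimes U_i$, where Alice holds $A'$ and one copy of $i$, and Bob holds $B'$ and the other. Set
\begin{equation*}
\cE(X)=V(X\otimes I/d')V^\dagger,\quad\cD(\sigma)=\Tr_{A'B'}[V^\dagger\sigma V].
\end{equation*}
Then $\cE(\kb{i}{j})^\Gamma=\kb{i,j}{j,i}\otimes(U_iU_j^\dagger)^\Gamma/d'$. By \eqref{eq:twist} and the triangle inequality, $\|\cE(X)^\Gamma\|_1\leq\nu(X)$.

Conversely, for suitable phases $z_{ij}$, we have $\nu(\cD(\sigma))=\Tr[\sigma^\Gamma Y]$ with
\begin{equation*}
Y=\sum_{i,j}z_{ij}k_{ij}^{-1/2}\kb{j,i}{i,j}\otimes(U_jU_i^\dagger)^\Gamma.
\end{equation*}
This is a swap times a block-diagonal operator whose blocks have norm one. Hence $\nu(\cD(\sigma))\leq\|\sigma^\Gamma\|_1$.

Both computations hold verbatim for $n$ copies, with $i$ and $j$ multi-indices, because the norms in \eqref{eq:twist} are multiplicative. So $\beta_+=\beta_-=1$, and this last simulation is exact.
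\end{proof}

\section{Prescribing the excess}

By Theorem~\ref{thm:univ}, it remains to design a polyhedral norm with the desired multi-copy behavior. We first do so for products of distinct states and then pass to the powers of one state.

\subsection{Products of distinct states}

The non-additivity will come from the following lemma, proven in Appendix~\ref{app:clock}. It says that the relative entropy can treat $n$ independent copies of a pure state like $n$ clocks that all show the same random time.

\begin{lemma}[Synchronized clocks]\label{lem:clock}
Let $\Omega$ be a finite set, $N\in\mathbb{N}$, and $\eta>0$. There are a space $\cH_C$, a pure state $\psi$ and an operator $K>0$ on it, orthogonal projections $\{\Pi_t\}_{t\in\Omega}$ that sum to $I$, and states $\zeta_n$ on $\cH_C^{\otimes n}$, with the following properties. For all $n$,
\begin{align}
D(\psi^{\otimes n}\Vert K^{\otimes n}YK^{\otimes n})&\geq-\log\Tr[\zeta_nY]&&\text{if }Y\geq0,\label{eq:clock-low}\\
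D(\psi^{\otimes n}\Vert K^{\otimes n}YK^{\otimes n})&\leq\log\Tr[\zeta_nY^{-1}]&&\text{if }Y>0.\label{eq:clock-up}
\end{align}
For $n\leq N$, the distribution
\begin{equation*}
p_n(t^1,\ldots,t^n)\coloneqq\Tr[\zeta_n(\Pi_{t^1}\otimes\cdots\otimes\Pi_{t^n})]
\end{equation*}
is within $\ell_1$ distance $\eta$ of the law of $(t,\ldots,t)$, where $t$ is uniform on $\Omega$.
\end{lemma}

We use the common time to distribute shares of a parity, as in secret sharing. The shares of a set $T$ are useful only if all members of $T$ use them together.

\begin{theorem}[Subadditive set functions]\label{thm:sets}
Let $\cI$ be a finite set, and let $\mathfrak S$ be the family of its non-empty subsets of size at most $N$. Let $b:\mathfrak S\to[0,\infty)$ satisfy $b(S\cup T)\leq b(S)+b(T)$ whenever $S$ and $T$ are disjoint and $S,T,S\cup T\in\mathfrak S$. For every $\delta>0$, there are $c\in\mathbb{R}$ and states $\{\rho_i\}_{i\in\cI}$ on a common bipartite system such that
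\begin{equation}
\Big|R\Big(\bigotimes_{i\in S}\rho_i\Big)-c|S|-b(S)\Big|\leq\delta\quad\text{for all }S\in\mathfrak S,
\label{eq:sets}
\end{equation}
and such that, for all $n$ and all $i_1,\ldots,i_n\in\cI$, distinct or not,
\begin{equation}
R(\rho_{i_1}\otimes\cdots\otimes\rho_{i_n})\geq(c-\delta)n.
\label{eq:sets-all}
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar b=\max b$. Fix $\xi\in(0,1)$, put $\xi'=\xi2^{-N\bar b-1}$, and choose $q\in\mathbb{N}$ with $1/(2^q-1)\leq\xi'$. Let $\Omega$ be the set of arrays $t=(t_{i,T})_{i\in T\in\mathfrak S}$ with entries in $\mathbb{F}_2^q$ such that
\begin{equation*}
\sum_{i\in T}t_{i,T}=0\quad\text{for every }T\in\mathfrak S.
\end{equation*}
For uniform $t$, the blocks belonging to different $T$ are independent. Within one block, any proper subfamily of the entries is independent and uniform. For $i\in T\in\mathfrak S$ and $y\in\mathbb{F}_2^q\setminus\{0\}$, define
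\begin{equation*}
f_{i,T,y}(t)\coloneqq2^{-b(T)/|T|}(-1)^{y\cdot t_{i,T}}.
\end{equation*}

Apply Lemma~\ref{lem:clock} to $\Omega$, $N$, and some $\eta>0$. On $\cH=\mathbb{C}^{\cI}\otimes\cH_C$, let $\mathcal X$ consist of the operators
\begin{equation*}
X_{i,T,y}\coloneqq\kb{i}{i}\otimes\sum_tf_{i,T,y}(t)\Pi_t,
\end{equation*}
together with a basis of the Hermitian operators whose elements have operator norm at most $2^{-\bar b}$. All elements of $\mathcal X$ are contractions. Put
\begin{equation*}
\cG\coloneqq\{(I\otimes K)X(I\otimes K):X\in\mathcal X\},\quad\omega_i\coloneqq\kb{i}{i}\otimes\psi.
\end{equation*}

\emph{Lower bounds.}
Let $\omega=\omega_{i_1}\otimes\cdots\otimes\omega_{i_n}$, and let $\sigma\geq0$. Dephase the registers $\mathbb{C}^{\cI}$, and apply \eqref{eq:D} and \eqref{eq:clock-low} to the block $(i_1,\ldots,i_n)$ of $\sigma$. Inserting an optimal expansion of $\sigma$ in products of elements of $\cG$ gives
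\begin{equation}
R_\cG(\omega)\geq-\log\max_{X_1,\ldots,X_n\in\mathcal X}\Big|\Tr\Big[\zeta_n\bigotimes_{j=1}^n\langle i_j|X_j|i_j\rangle\Big]\Big|.
\label{eq:witness}
\end{equation}
In particular, $R_\cG(\omega)\geq0$ for all $n$ and all indices.

Now suppose that the indices are distinct and form a set $S\in\mathfrak S$. If some $X_j$ is one of the added basis elements, the modulus of the trace is at most $2^{-\bar b}\leq2^{-b(S)}$. Otherwise, the trace vanishes unless the operator paired with each $i\in S$ has the form $X_{i,T_i,y_i}$. In that case, it is within $\eta$ of
\begin{equation*}
\mathbb{E}_t\prod_{i\in S}f_{i,T_i,y_i}(t).
\end{equation*}
This expectation factorizes over $T\in\mathfrak S$. The factor for $T$ vanishes if $\{i\in S:T_i=T\}$ is a non-empty proper subset of $T$, since all $y_i$ are non-zero. If this happens for no $T$, the distinct sets among the $T_i$ partition $S$. The modulus of the product is then $2^{-\sum_Tb(T)}$, with the sum over this partition, and this is at most $2^{-b(S)}$ by subadditivity. Thus
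\begin{equation}
R_\cG(\omega)\geq-\log(2^{-b(S)}+\eta).
\label{eq:G-low}
\end{equation}

\emph{Upper bound.}
For the same $S=\{i_1,\ldots,i_n\}$ and any fixed $y_0\neq0$, consider
\begin{equation*}
X=\frac{1-\xi}{2^q-1}\sum_{y\neq0}\bigotimes_{j=1}^nX_{i_j,S,y}+\xi\bigotimes_{j=1}^nX_{i_j,\{i_j\},y_0}.
\end{equation*}
Then $\sigma=(I\otimes K)^{\otimes n}X(I\otimes K)^{\otimes n}$ satisfies $\|\sigma\|_\cG\leq1$. The operator $X$ is supported on the block $(i_1,\ldots,i_n)$. There, it acts on the range of $\Pi_{t^1}\otimes\cdots\otimes\Pi_{t^n}$ as the scalar
\begin{equation*}
h(t^1,\ldots,t^n)=(1-\xi)2^{-b(S)}\chi+\xi\prod_{i\in S}2^{-b(\{i\})},
\end{equation*}
where $\chi=1$ if $\sum_jt^j_{i_j,S}=0$, and $\chi=-1/(2^q-1)$ otherwise.

By the choice of $q$, we have $h\geq\xi'$ everywhere, so that $\sigma\geq0$. If $t^1=\cdots=t^n$, then $\chi=1$ and $h\geq(1-\xi)2^{-b(S)}$. By \eqref{eq:clock-up},
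\begin{equation}
R_\cG(\omega)\leq\log\mathbb{E}_{p_n}[1/h]\leq\log\Big(\frac{2^{b(S)}}{1-\xi}+\frac{\eta}{\xi'}\Big).
\label{eq:G-up}
\end{equation}

Choose first $\xi$ and then $\eta$ so small that the bounds in \eqref{eq:G-low} and \eqref{eq:G-up} are within $\delta/2$ of $b(S)$ for all $S\in\mathfrak S$. Apply Theorem~\ref{thm:univ} with $\varepsilon=\delta/(2N)$, and set $\rho_i=\cE(\omega_i)$. Then \eqref{eq:sim-low} and \eqref{eq:sim-up} give \eqref{eq:sets} and \eqref{eq:sets-all}.
\end{proof}

\subsection{Powers of a single state}

We now come to the main result. A flagged mixture of many states $\rho_i$ rarely produces the same index twice, and so its powers inherit the values in \eqref{eq:sets}. A fixed-point argument then removes the error.

\begin{theorem}[Possible excess sequences]\label{thm:main}
Let $N\geq2$, and let $a=(a_1,\ldots,a_N)\in\mathbb{R}^N$.
\begin{enumerate}
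\item[(a)] Suppose that all $a_n$ are positive and that $a_{m+n}<a_m+a_n$ whenever $m+n\leq N$. Then there is a finite-dimensional, full-rank bipartite state $\rho$ with
\begin{equation*}
R(\rho^{\otimes n})=nR^\infty(\rho)+a_n\quad\text{for }n=1,\ldots,N.
\end{equation*}
\item[(b)] If $a_2\neq2a_1$, the conditions in (a) are also necessary for such a state to exist.
\item[(c)] The closure of the set of all $(\Delta_1(\rho),\ldots,\Delta_N(\rho))$, over all finite-dimensional bipartite states, is the cone of non-negative subadditive sequences of length $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Lemma~\ref{lem:strict}. Part (c) follows from \eqref{eq:cone} and (a), because adding a positive constant to a non-negative subadditive sequence makes it positive and strictly subadditive.

For (a), choose $\gamma\in(0,1)$ so small that all $x,x',x''$ in the cube $\mathcal Q=a+[-\gamma,\gamma]^N$ have positive entries and satisfy $x_{m+n}\leq x'_m+x''_n$ for $m+n\leq N$. Put $x_{N+1}\coloneqq0$ for all $x\in\mathcal Q$, and define
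\begin{equation*}
\delta=\frac{\gamma}{2(N+2)},\qquad C=(N+2)\big(2+\max_na_n\big).
\end{equation*}
Choose $M\in\mathbb{N}$ with $C(N+1)^2/M\leq\delta$.

Let $\mathcal V$ be the vertex set of $\mathcal Q$, and let $\cI=\mathcal V\times\{1,\ldots,M\}$. For $S\subseteq\cI$ with $1\leq|S|\leq N+1$, put
\begin{equation*}
b(S)\coloneqq\frac{1}{|S|}\sum_{(u,l)\in S}u_{|S|}.
\end{equation*}
This is the $|S|$-th coordinate of a point of $\mathcal Q$, so $b$ is non-negative and subadditive. Let $c$ and $\{\rho_i\}_{i\in\cI}$ be given by Theorem~\ref{thm:sets}, with $N+1$ in place of $N$.

For $x\in\mathcal Q$, let $p_x$ be the law of $i=(u,l)$, where the coordinates of the vertex $u$ are independent with mean $x$, and $l$ is independent and uniform. The state
\begin{equation*}
\rho(x)\coloneqq\sum_{i\in\cI}p_x(i)\kb{i}{i}\otimes\rho_i
\end{equation*}
depends continuously on $x$. By \eqref{eq:flags},
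\begin{equation}
R(\rho(x)^{\otimes n})=\mathbb{E}\,R(\rho_{i_1}\otimes\cdots\otimes\rho_{i_n}),
\label{eq:average}
\end{equation}
where the $i_j=(u^j,l^j)$ are independent with law $p_x$. For $n\leq N+1$, consider the random variable
\begin{equation*}
Z=R(\rho_{i_1}\otimes\cdots\otimes\rho_{i_n})-cn-\frac1n\sum_{j=1}^nu^j_n.
\end{equation*}
If the $i_j$ are distinct, then $|Z|\leq\delta$ by \eqref{eq:sets}. They fail to be distinct with probability at most $(N+1)^2/M$. In any case, $|Z|\leq C$: use \eqref{eq:sets-all} from below, and subadditivity together with \eqref{eq:sets} for singletons from above. Taking the expectation gives
\begin{equation}
|R(\rho(x)^{\otimes n})-cn-x_n|\leq2\delta\qquad(n\leq N+1).
\label{eq:approx}
\end{equation}

The case $n=N+1$ shows that $R^\infty(\rho(x))\leq c+\delta$. Equations \eqref{eq:average} and \eqref{eq:sets-all} show that $R^\infty(\rho(x))\geq c-\delta$. Hence
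\begin{equation*}
|\Delta_n(\rho(x))-x_n|\leq(N+2)\delta=\gamma/2\qquad(n\leq N).
\end{equation*}

Let $\rho'(x)$ be $\rho(x)$ mixed with a fixed positive amount of the maximally mixed state. By Lemma~\ref{lem:cont} and compactness, this amount can be chosen so that $|\Delta_n(\rho'(x))-x_n|\leq\gamma$ for all $x\in\mathcal Q$ and $n\leq N$. The map
\begin{equation*}
x\mapsto a+x-\big(\Delta_1(\rho'(x)),\ldots,\Delta_N(\rho'(x))\big)
\end{equation*}
is then continuous and sends $\mathcal Q$ to itself. By Brouwer's theorem, it has a fixed point $x$, and $\rho'(x)$ is the required state.
\end{proof}

\begin{corollary}[Comparing block lengths]\label{cor:div}
The inequality $\frac1nR(\rho^{\otimes n})\leq\frac1mR(\rho^{\otimes m})$ holds for all bipartite states if and only if $m$ divides $n$. If $m$ does not divide $n$, then for all $\Lambda,\delta>0$ there is a full-rank state with
\begin{equation*}
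\tfrac1mR(\rho^{\otimes m})\leq R^\infty(\rho)+\delta,\qquad\tfrac1nR(\rho^{\otimes n})\geq R^\infty(\rho)+\Lambda.
\end{equation*}
\end{corollary}

\begin{proof}
If $m$ divides $n$, use subadditivity. Otherwise, let $a_j=\delta$ for multiples $j$ of $m$, and $a_j=\delta+n\Lambda$ for all other $j$. If $m$ does not divide $j+k$, it fails to divide $j$ or $k$, so this sequence is strictly subadditive. Apply Theorem~\ref{thm:main} with $N=\max\{m,n\}$.
\end{proof}

The case $(m,n)=(2,3)$ shows that the monotonicity stated in ref.~\cite[Remark~12]{EW22} fails. The case $(m,n)=(2,1)$ shows that $2R(\rho)-R(\rho\otimes\rho)$ is unbounded. Nor does a long plateau signal convergence: for $a_j=\Lambda j+\delta$, the first $N$ bounds agree to within $\delta$, while all of them lie more than $\Lambda$ above the limit.

\subsection{Sandwiched Rains relative entropies}

For $\alpha\in(1,\infty)$, the sandwiched Rains relative entropy $\widetilde R_\alpha$ \cite{TWW17,EW22} is defined like $R$, with $D$ replaced by
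\begin{equation*}
\widetilde D_\alpha(\omega\Vert\sigma)=\frac{1}{\alpha-1}\log\Tr\big[(\sigma^{\frac{1-\alpha}{2\alpha}}\omega\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\big]
\end{equation*}
and the same support convention. It is subadditive, and we denote its regularization by $\widetilde R_\alpha^\infty$. The limiting quantity for $\alpha=\infty$ is additive \cite{WD16}. For finite orders, Appendix~\ref{app:renyi} proves the following.

\begin{theorem}[R\'enyi orders]\label{thm:renyi}
Let $\alpha\in(1,\infty)$ and $\delta>0$, and let $(a_1,\ldots,a_N)$ be non-negative and subadditive. There is a finite-dimensional bipartite state $\rho$ with
\begin{equation*}
|\widetilde R_\alpha(\rho^{\otimes n})-n\widetilde R_\alpha^\infty(\rho)-a_n|\leq\delta\quad\text{for }n=1,\ldots,N.
\end{equation*}
\end{theorem}

To summarize, on any finite range of block lengths, non-negativity and subadditivity describe the possible excesses of the Rains bound up to closure. The states constructed here have very large dimension, which we have not estimated. For large excess, some growth of the dimension is forced by the bound of ref.~\cite{FFF25}. We leave open the smallest dimension in which monotonicity fails, and whether it can fail infinitely often for one finite-dimensional state.

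\appendices

\section{Proofs of Lemmas~\ref{lem:cont} and \ref{lem:strict}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
This is the standard argument of ref.~\cite{W16}. Let $d$ be the total dimension. Since $R(\omega)\leq R(\omega\otimes\rho)\leq R(\omega)+\log d$, replacing one factor of a product state changes $R$ by at most $\log d$. Convexity, and the fact that mixing raises the entropy by at most the Shannon entropy $H(p)$, give
\begin{equation*}
0\leq\sum_ip(i)R(\rho_i)-R\Big(\sum_ip(i)\rho_i\Big)\leq H(p).
\end{equation*}
If $\|\rho-\rho'\|_1=2\eta$, the Jordan decomposition gives states $\tau$ and $\tau'$ with
\begin{equation*}
\omega\coloneqq(1-\lambda)\rho+\lambda\tau=(1-\lambda)\rho'+\lambda\tau',\qquad\lambda=\frac{\eta}{1+\eta}.
\end{equation*}
Expanding $\omega^{\otimes n}$ as a mixture of products of $\rho$ and $\tau$ shows that
\begin{equation*}
|R(\omega^{\otimes n})-R(\rho^{\otimes n})|\leq n(\lambda\log d+h_2(\lambda)),
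\end{equation*}
where $h_2$ is the binary entropy. The same holds for $\rho'$. The functions $R(\rho^{\otimes n})/n$ are therefore equicontinuous, and so $R^\infty$ and $\Delta_n$ are continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
For $\omega>0$, the function $\sigma\mapsto-\Tr[\omega\ln\sigma]$ is finite only for $\sigma>0$, and it is strictly convex there. Indeed, its second derivative in a Hermitian direction $Y\neq0$ is
\begin{equation*}
2\int_0^\infty\Tr[\omega G_sYG_sYG_s]\,ds>0,\qquad G_s=(\sigma+s)^{-1}.
\end{equation*}
Hence the minimizer $\sigma_n\in\operatorname{PPT}'$ for $\rho^{\otimes n}$ is unique, and thus permutation invariant.

Suppose that $\Delta_{m+n}=\Delta_m+\Delta_n$. By uniqueness, $\sigma_{m+n}=\sigma_m\otimes\sigma_n$. By permutation invariance, $\sigma_{m+n}$ then factorizes across every split of the copies into $m$ and $n$. Taking marginals shows that a positive operator that factorizes over two partitions also factorizes over their common refinement. So $\sigma_{m+n}=\sigma^{\otimes(m+n)}$ for some $\sigma\in\operatorname{PPT}'$, and
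\begin{align*}
(m+n)R(\rho)&\leq R(\rho^{\otimes(m+n)})\\
&\leq R(\rho^{\otimes2})+(m+n-2)R(\rho).
\end{align*}
This forces $\Delta_2=2\Delta_1$, contrary to the assumption. Finally, $0\leq\Delta_{2n}<2\Delta_n$ gives $\Delta_n>0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Part (b) is the data-processing inequality for $\cE^{\otimes n}$. For (a), complete $\cD^{\otimes n}$ to a channel by sending the missing trace to an additional orthogonal direction. The state $\cE^{\otimes n}(\omega)$ is mapped to $\omega\oplus0$. Data processing and \eqref{eq:D} give
\begin{equation*}
D(\cE^{\otimes n}(\omega)\Vert\sigma')\geq D(\omega\Vert\cD^{\otimes n}(\sigma')),
\end{equation*}
which implies (a). The simulation has $c=\frac12\log(\beta_+/\beta_-)$. The last claim follows by expanding in the product basis, and using the triangle inequality and the multiplicativity of weighted $\ell_1$ norms.\hfill$\square$

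\section{Proof of Lemma~\ref{lem:mirror}}\label{app:mirror}

We use probabilistic port-based teleportation \cite{IH09,SSMH17} in the following form \cite[Theorem~1.3 and Sec.~3.2]{CLM21}. For every input dimension and every $\eta'>0$, there is a protocol that uses finitely many maximally entangled pairs, whose receiving halves are called ports. The sender measures the input together with the sending halves. The outcome either declares failure, which has probability at most $\eta'$, or names a port. In the second case, the induced map from the input to that port is a multiple of the identity channel.

\emph{Reduction to a game.}
Let $d=\dim\cH$. Two players, Left and Right, each hold a copy of $\cH\otimes\cH_E$. The two copies of $\cH_E$ are in the standard maximally entangled state. The two copies of $\cH$ are in one of the orthonormal states
\begin{equation*}
|L_\mu\rangle\!\rangle=\sum_{i,j}\langle i|L_\mu|j\rangle\,|i\rangle|j\rangle.
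\end{equation*}
Left performs a measurement $\{M_o\}_o$, and Right performs its complex conjugate. Refine the measurement to rank-one elements $\kb{w_s}{w_s}$. The outcome pair $(s,s')$ then has probability
\begin{equation}
|\langle w_s|L_\mu\otimes I|w_{s'}\rangle|^2/d_E=|\langle F_{ss'},L_\mu\rangle|^2/d_E.
\label{eq:prob}
\end{equation}
Since $L_\mu$ is Hermitian, this is symmetric in $s$ and $s'$.

We will construct $\{M_o\}_o$ and a rule that assigns to each outcome pair either a label $\mu$ or the verdict ``inconclusive''. The label will never be wrong, and the verdict will be inconclusive with probability at most $\eta/d^2$ for each $\mu$. This suffices. By \eqref{eq:prob}, a pair with label $\mu$ has $F_{ss'}$ orthogonal to all other basis elements, so every bad pair is inconclusive. Summing \eqref{eq:prob} over the inconclusive pairs and over the $d^2$ values of $\mu$ then proves the lemma.

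\emph{The measurement.}
We follow the idea of ref.~\cite{BK11}, but the players now have to run mirror images of the same procedure. We break the symmetry with random tickets and route the inputs as in the garden-hose model \cite{BFSS13}.

For each $u\in\{1,\ldots,m\}$, the players share two $d$-dimensional maximally entangled pairs $O_u$ and $O'_u$. They also share a bundle $P_u$ of pairs for port-based teleportation of a system of dimension $d^{u+2}$, with failure probability at most $\eta'$. Their halves of all these pairs form the two copies of $\cH_E$. Left draws a uniformly random ticket $v\in\{1,\ldots,m\}$ and proceeds as follows.
\begin{enumerate}
\item She performs a Bell measurement on her input and her half of $O_v$.
\item For every $u>v$, she performs a Bell measurement on her halves of $O_u$ and $O'_u$.
\item She forms a package consisting of her half of $O'_v$, her halves of $O_u$ for all $u<v$, and a register that holds the outcome of step~1. She applies the sender's measurement of port-based teleportation to this package, using $P_v$.
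\item For every $u>v$, she treats each port of $P_u$ as a package sent by a partner with ticket $u$, and reads its outcome register. On its slot $O_v$, she applies the teleportation correction for her own step~1. On its slot $O'_u$, she applies the corrections for the outcome just read and for her own step~2 with index $u$. She then measures these two slots, in this order, in the basis $\{|L_\mu\rangle\!\rangle\}_\mu$.
\end{enumerate}
Her outcome $o$ lists the ticket and all measurement results. Right performs the complex conjugates of these operations, with an independent ticket $v'$. The shared states are real, so his conjugated teleportation steps are again valid teleportation steps. In step~4, Left uses the corrections appropriate to them.

Suppose that $v<v'$. Step~1 teleports Left's input to Right's half of $O_v$. Right's input is teleported through $O_{v'}$ to Left, whose step~2 teleports it on to Right's half of $O'_{v'}$. Right measures neither of these two halves in steps~1 and~2, and both belong to his package. If his port-based teleportation succeeds, the package arrives exactly at the port of $P_{v'}$ that his outcome names. On this port, Left's step~4 restores $|L_\mu\rangle\!\rangle$ and returns $\mu$ with certainty. The rule outputs her result for this port.

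For $v>v'$, exchange the two outcomes, which by \eqref{eq:prob} does not change their joint distribution. The verdict is inconclusive only if the tickets coincide or the teleportation by the holder of the larger ticket fails. This has probability at most $1/m+\eta'$, which can be made smaller than $\eta/d^2$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

We use the finite-dimensional clock of ref.~\cite{P80}. On $\cH_C=\mathbb{C}^L$, let
\begin{equation*}
J=\sum_{j=0}^{L-1}\Big(j-\frac{L-1}{2}\Big)\kb{j}{j},\qquad|\varphi\rangle=L^{-1/2}\sum_{j=0}^{L-1}|j\rangle.
\end{equation*}
Put $\psi=\kb{\varphi}{\varphi}$ and $K=e^{\lambda J}$ with $\lambda>0$, and write $K_n=K^{\otimes n}$. Define
\begin{equation*}
\cT(Y)\coloneqq\int_0^\infty K_n(K_n^2+s)^{-1}YK_n(K_n^2+s)^{-1}\,ds.
\end{equation*}
This is the derivative of $\ln$ at $K_n^2$ in the direction $K_nYK_n$. The same derivative, in the integral form of ref.~\cite{SBT17}, underlies the additivity criterion of ref.~\cite{BRT25}.

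In an eigenbasis of $K_n$, the map $\cT$ multiplies the entry between the eigenvalues $k$ and $k'$ by $x/\sinh x$, where $x=\ln(k/k')$ and the value at $x=0$ is one. Thus $\cT$ is positive, unital, and self-adjoint, and it does not change if $K_n$ is replaced by $K_n^{-1}$. In particular, $\zeta_n\coloneqq\cT(\psi^{\otimes n})$ is a state.

\emph{The two inequalities.}
For $Y>0$, operator concavity of the logarithm gives
\begin{equation}
\ln(K_nYK_n)\leq\ln K_n^2+\cT(Y-I).
\label{eq:tangent}
\end{equation}
We have $\Tr[\psi^{\otimes n}\ln K_n]=0$. Hence $D(\psi^{\otimes n}\Vert K_nYK_n)\geq0$ whenever $\Tr[\zeta_nY]=1$. Rescaling $Y$ proves \eqref{eq:clock-low} for $Y>0$. For singular $Y$, apply this to $Y+sI$, use that $D$ is non-increasing in its second argument, and let $s\to0$.

Next, apply \eqref{eq:tangent} to $K_n^{-1}$ and $Y^{-1}$. This gives $D(\psi^{\otimes n}\Vert K_nYK_n)\leq0$ whenever $\Tr[\zeta_nY^{-1}]=1$, and rescaling proves \eqref{eq:clock-up}.

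\emph{Synchronization.}
Let $|\varphi_\theta\rangle=e^{2\pi i\theta J}|\varphi\rangle$. The eigenvalues of the sum of $J$ over the $n$ copies differ by integers. As $\lambda\to\infty$ for fixed $L$, the map $\cT$ therefore tends to the pinching onto the eigenspaces of this sum, and
\begin{equation*}
\zeta_n\longrightarrow\int_0^1\kb{\varphi_\theta}{\varphi_\theta}^{\otimes n}\,d\theta.
\end{equation*}
The vectors $|\varphi_{l/L}\rangle$, for $0\leq l<L$, form an orthonormal basis, and
\begin{equation*}
|\langle\varphi_\theta|\varphi_{\theta'}\rangle|\leq\frac{1}{L|\sin\pi(\theta-\theta')|}.
\end{equation*}
Partition $\mathbb{R}/\mathbb{Z}$ into arcs of equal length, labeled by $t\in\Omega$. Let $\Pi_t$ project onto the span of those $|\varphi_{l/L}\rangle$ for which $l/L$ lies in the arc $t$. If $\theta$ lies in the arc $t$ at distance $w>0$ from its complement, then
\begin{equation*}
1-\langle\varphi_\theta|\Pi_t|\varphi_\theta\rangle\leq\frac{1}{L\sin^2(\pi w)}.
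\end{equation*}
By dominated convergence,
\begin{equation*}
\lim_{L\to\infty}\lim_{\lambda\to\infty}p_n(t,\ldots,t)=1/|\Omega|
\end{equation*}
for every $t$ and $n$. These limits sum to one over $t$. Choosing first $L$ and then $\lambda$ large enough therefore gives the claim for all $n\leq N$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:renyi}}\label{app:renyi}

The proofs of Lemma~\ref{lem:transfer} and Theorems~\ref{thm:univ} and \ref{thm:sets} use only data processing, \eqref{eq:D}, and Lemmas~\ref{lem:mirror} and \ref{lem:clock}. Lemma~\ref{lem:mirror} does not involve $D$. Data processing, \eqref{eq:D}, and monotonicity in the second argument all hold for $\widetilde D_\alpha$ \cite{KLW}. It remains to adapt the clock and the flags. Put $r=(\alpha-1)/\alpha\in(0,1)$.

\emph{The clock.}
For a pure state $\Psi$ and $\sigma>0$, we have $\widetilde D_\alpha(\Psi\Vert\sigma)=r^{-1}\log\Tr[\Psi\sigma^{-r}]$. In Appendix~\ref{app:clock}, take $K$ proportional to $e^{\lambda J}$, normalized so that $\psi\coloneqq K^r\kb{\varphi}{\varphi}K^r$ has unit trace.

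Let $\cT_r$ be the map with multiplier $\sinh(rx)/(r\sinh x)$ in place of $x/\sinh x$. The derivative of $z\mapsto z^{\pm r}$ at $K_n^2$ in the direction $K_nYK_n$ is $\pm rK_n^{\pm r}\cT_r(Y)K_n^{\pm r}$. The map $\cT_r$ is unital and self-adjoint, and it is positive because $z^r$ is operator monotone. Operator convexity of $z^{-r}$ at $K_n^2$, and operator concavity of $z^r$ at $K_n^{-2}$, give
\begin{align*}
I-r\cT_r(Y-I)&\leq K_n^r(K_nYK_n)^{-r}K_n^r\\
&\leq I+r\cT_r(Y^{-1}-I).
\end{align*}
Take the expectation in $|\varphi\rangle^{\otimes n}$, and rescale $Y$ as before. This proves \eqref{eq:clock-low} and \eqref{eq:clock-up} for $\widetilde D_\alpha$, with $\zeta_n=\cT_r(\kb{\varphi}{\varphi}^{\otimes n})$. Since $r<1$, the multiplier tends to zero as $|x|\to\infty$, so the synchronization argument is unchanged. Theorem~\ref{thm:sets} thus holds for $\widetilde R_\alpha$.

\emph{The flags.}
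For a flagged state, we may dephase the flag of the comparison operator. It then has the form $\sum_iq(i)\kb{i}{i}\otimes\sigma_i$, with $\sigma_i\in\operatorname{PPT}'$ and $\sum_iq(i)\leq1$. Minimizing over the $\sigma_i$, and then over $q$ by H\"older's inequality, gives
\begin{equation}
\widetilde R_\alpha\Big(\sum_ip(i)\kb{i}{i}\otimes\rho_i\Big)=\frac1r\log\sum_ip(i)2^{r\widetilde R_\alpha(\rho_i)}.
\label{eq:rflags}
\end{equation}

Now put $a_{N+1}=0$ and $\delta'=\delta/(N+2)$. Apply Theorem~\ref{thm:sets} for $\widetilde R_\alpha$ with $\cI=\{1,\ldots,M\}$, sets of size at most $N+1$, $b(S)=a_{|S|}$, and error $\delta'$. Let $\rho$ be the uniform flagged mixture of the $\rho_i$.

For $n\leq N+1$ and independent uniform indices, the quantity $\widetilde R_\alpha(\rho_{i_1}\otimes\cdots\otimes\rho_{i_n})-cn$ always lies in $[-n\delta',n(a_1+\delta')]$. It is within $\delta'$ of $a_n$, except with probability at most $(N+1)^2/M$. For large $M$, \eqref{eq:rflags} therefore gives
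\begin{equation*}
|\widetilde R_\alpha(\rho^{\otimes n})-cn-a_n|\leq2\delta'\qquad(n\leq N+1).
\end{equation*}
The case $n=N+1$ gives $\widetilde R_\alpha^\infty(\rho)\leq c+\delta'$, while \eqref{eq:sets-all} and \eqref{eq:rflags} give $\widetilde R_\alpha^\infty(\rho)\geq c-\delta'$. The total error for $n\leq N$ is at most $(N+2)\delta'=\delta$.\hfill$\square$

\end{document}
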